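\documentclass[prb]{revtex4}
\usepackage{amsmath,amssymb}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\sgn{\mathop{\rm sgn}\nolimits}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\vp{\varphi}
\def\D{{\cal D}}
\def\LL{{\cal L}}
\def\X{{\cal X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Keldysh loop expansion for a driven Gaussian unitary Hamiltonian:\\
Convergence, and exactness up to the Heisenberg time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ivanov and Skvortsov reduced the perturbation theory of the Keldysh sigma-model for a driven Gaussian unitary Hamiltonian to that of a matrix $\phi^4$ model. We ask whether the resulting series for the diffuson has a sum, and whether the sum is the diffuson of the random Hamiltonian. For any Lipschitz driving protocol of any fixed strength, we prove that the series converges absolutely at every finite time. Up to the Heisenberg time $t_H$, its sum equals the large-$N$ random-matrix diffuson at the band center. At later times the exact diffuson is the continuum limit of the same $\phi^4$ model on a truncated space of states. We compute the onset of the resulting correction, of order $(t-t_H)^3$, to all orders in the driving strength. For linear driving with dimensionless rate $\alpha$, its amplitude is proportional to $\alpha\exp(-4\pi^3\alpha/3)$.
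\end{abstract}

\maketitle

\section{Introduction}

A chaotic quantum system without time-reversal symmetry, driven by an external parameter $\vp(t)$, is commonly modeled by the $N\times N$ Hamiltonian
\be
H(t)=H_0+\vp(t)V ,
\label{model}
\ee
where $H_0$ and $V$ are independent matrices from the Gaussian Unitary Ensemble (GUE):
\be
\overline{(H_0)_{ij}(H_0)_{kl}}=\frac{N}{\pi^2}\,\delta_{il}\delta_{jk},
\qquad
\overline{V_{ij}V_{kl}}=\frac{\Gamma}{\pi}\,\delta_{il}\delta_{jk}.
\ee
In these units the mean level spacing at the band center is one, and the Heisenberg time is $t_H=2\pi$. Linear driving $\vp=vt$ is characterized by the single parameter $\alpha=\Gamma v^2$.

Energy diffusion in such a system was studied by Wilkinson \cite{wilkinson} and later by means of a Keldysh $\sigma$-model \cite{skvor,BSK,SBK}. Ivanov and Skvortsov \cite{IS} found that, for any $\vp(t)$, the diagrams of this $\sigma$-model reduce to those of a theory with one quartic vertex. This ``$b$-theory'' is a Dyson--Maleev form of the $\sigma$-model, and they used it for a four-loop calculation. The loop expansion in these works is a formal series. Here we ask whether it has a sum, and at which times the sum describes the Hamiltonian (\ref{model}).

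To pose the question we need a microscopic definition of the diffuson. Let $U_\pm(T)$ be the evolution operators from time $0$ to time $T$ for two protocols $\vp_\pm(s)$, with the same $H_0$ and $V$. We define $\D(T)$ by
\be
\Phi_N(T_+,T_-)\equiv\overline{\Tr U_+(T_+)\,U_-(T_-)^\dagger}
\;\longrightarrow\;2\pi\,\delta(T_+-T_-)\,\D(T_+),
\qquad N\to\infty .
\label{micro}
\ee
The limit is taken after integration against a smooth function with compact support in $T_\pm>0$, which selects the band center. The diffuson $\D_\eta(t,t')$ of Ref.~\onlinecite{IS}, which propagates the distribution function, corresponds to
\be
\vp_\pm(s)=\vp(t'+s\pm\eta/2),\qquad T=t-t' .
\label{shift}
\ee
We allow the two protocols to be unrelated. The loop series of the $b$-theory for the same quantity is denoted by $\D^b(T)$ and is written out in Eq.~(\ref{series}).

\begin{theorem}
Let $\vp_\pm$ be real, locally Lipschitz functions on $[0,\infty)$ and let $\Gamma\ge0$, all independent of $N$.
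\begin{itemize}
\item[(a)] The series $\D^b(T)$ converges absolutely for every finite $T$, and its sum is an entire function of $\Gamma$.
\item[(b)] The limit (\ref{micro}) exists, and $\D$ is continuous.
\item[(c)] $\D(T)=\D^b(T)$ for $T\le2\pi$.
\item[(d)] For every $T>0$, both $\D^b(T)$ and $\D(T)$ are limits, as $N\to\infty$ and $2\pi n/N\to T$, of traces of the same operator on the group algebra of $S_n$, given in Eq.~(\ref{traces}). For $\D^b$ the trace runs over all Young diagrams, and for $\D$ over those with at most $N$ rows.
\end{itemize}
\end{theorem}

The second theorem describes what the series misses.

\begin{theorem}
Under the same assumptions, put $\delta\vp=\vp_+-\vp_-$. As $T\to2\pi$ from above,
\be
\D(T)-\D^b(T)=\frac{\Gamma}{12\pi^2}\,\delta\vp(0)\,\delta\vp(2\pi)\,e^{-S_*}\,(T-2\pi)^3
+o\big((T-2\pi)^3\big),
\label{onset}
\ee
where
\be
S_*=\Gamma\sum_\pm\left[\int_0^{2\pi}\vp_\pm^2\,ds-\frac1{2\pi}\Big(\int_0^{2\pi}\vp_\pm\,ds\Big)^2\right].
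\label{Sstar}
\ee
\end{theorem}

Thus the range in Theorem 1(c) is sharp whenever $\Gamma\,\delta\vp(0)\,\delta\vp(2\pi)\ne0$. For linear driving, at fixed $\alpha>0$ and $\eta\ne0$, Eq.~(\ref{onset}) reads
\be
\D_\eta(T)-\D^b_\eta(T)\simeq\frac{\alpha\eta^2}{12\pi^2}\,e^{-4\pi^3\alpha/3}\,(T-2\pi)^3 .
\label{linear}
\ee

The closest earlier results concern time-independent Hamiltonians. For constant $\vp_\pm$, the function $\D$ is the fidelity amplitude, which St\"ockmann and Sch\"afer \cite{SS} computed at all times by supersymmetry. Semiclassical expansions below $t_H$ are known for the spectral form factor \cite{Muller} and for the fidelity amplitude \cite{Gutkin}, and a convergent genus expansion for a thermal form factor is given in Ref.~\onlinecite{Saad}. In static $\sigma$-models, the singularity at $t_H$ comes from the Andreev--Altshuler saddle point \cite{AA}, which Altland and Kamenev \cite{AK} identified in the Keldysh formalism. For supersymmetric $\sigma$-models, the Dyson--Maleev representation is exact once the integration domain is restricted \cite{IS08,MH}. Ivanov and Skvortsov \cite{IS} anticipated that a restriction would also be needed in the driven Keldysh problem. Theorem 1(d) supplies it, and Theorems 1(c) and 2 show when and how it starts to act. We know of no earlier exact result for the GUE diffuson under a general protocol at times of order $t_H$.

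In Section \ref{s:series} we write the loop series in closed form and prove its convergence. Section \ref{s:lattice} introduces a discrete-time model in which the quartic vertex is exact at finite $N$, and Section \ref{s:continuum} takes its continuum limit. In Section \ref{s:GUE} we return to the GUE and complete the proof of Theorem 1. Theorem 2 is proved in Section \ref{s:onset}, and Section \ref{s:discussion} discusses the results. Two technical lemmas are proved in the Appendices. Throughout, $C$ denotes constants that may depend on $\Gamma$, the protocols, the time range and the test function, but not on $N$ or on the order of an expansion.

\section{The loop series and its convergence}
\label{s:series}

The action of the $b$-theory is \cite{IS}
\be
S=\frac\pi2\int dt_1dt_2\;\bar b_{12}\big[\partial_1+\partial_2+\Gamma(\vp_1-\vp_2)^2\big]b_{21}
-\frac{\pi\Gamma}{8}\int d^4t\;(\vp_1-\vp_2)(\vp_3-\vp_4)\,b_{12}\bar b_{23}b_{34}\bar b_{41}.
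\label{action}
\ee
The first argument of $b$ and the second argument of $\bar b$ are retarded times, at which $\vp$ means $\vp_+$. The other arguments are advanced times, at which it means $\vp_-$. With $Q^{(+)}=b-b\bar bb/4$ and $Q^{(-)}=\bar b$, the diffuson is defined by
\be
\big\langle Q^{(+)}_{T_+T_-}\,Q^{(-)}_{00}\big\rangle=\frac2\pi\,\delta(T_+-T_-)\,\D^b(T_+).
\ee
The bare propagator is a strip with a retarded and an advanced edge of equal duration, running forward in time from $\bar b$ to $b$. Its weight is $(2/\pi)\exp[-\Gamma\int(\vp_+-\vp_-)^2]$. Diagrams with a closed edge are discarded. This causality rule is part of the definition of the series.

Every diagram therefore has a single retarded edge, and its strips tile the retarded time interval $[0,T]$. At a vertex two strips end, two begin, and the advanced edges are exchanged. A diagram with $L$ internal vertices is thus fixed by $L$ pairs of retarded times, ${\bf s}=(s_1,s_2;\dots;s_{2L-1},s_{2L})$.

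The advanced edge follows a simple route through $[0,T]$. It starts at $0$ and moves to the right with unit speed. On reaching a marked point, it jumps to the partner of that point and continues. We call ${\bf s}$ {\it admissible} if the route has covered the whole interval when it arrives at $T$. In that case, let $\sigma(s)$ be the time elapsed when the route passes $s$, and set
\be
d(s)=\vp_+(s)-\vp_-(\sigma(s)),\qquad
w({\bf s})=\exp\Big[-\Gamma\int_0^Td(s)^2ds\Big]\prod_{j=1}^{2L}d(s_j-0).
\label{w}
\ee
Otherwise set $w=0$. The cubic term of $Q^{(+)}$ adds one more pair $(s_0,T)$. The route then jumps from $T$ to $s_0$, and it ends when it reaches $s_0$ from the left. Using this route in (\ref{w}) defines $w({\bf s};s_0)$.

Each internal vertex adds two propagators and gives the factor $(\pi\Gamma/8)(2/\pi)^2=\Gamma/2\pi$. The cubic term gives $-\frac14\cdot\frac2\pi=-1/2\pi$. The $\delta$-functions in the propagators fix all advanced times. Hence
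\be
\D^b(T)=\sum_{L=0}^\infty\frac1{L!}\Big(\frac{\Gamma}{2\pi}\Big)^L
\int_{[0,T]^{2L}}d^{2L}s\,\Big[w({\bf s})-\int_0^T\frac{ds_0}{2\pi}\,w({\bf s};s_0)\Big].
\label{series}
\ee
Let $M=\max_{s,s'\le T}|\vp_+(s)-\vp_-(s')|$. For any complex $\Gamma$, and with absolute values inside the integrals, the $L$-th term is at most
\be
\Big(1+\frac T{2\pi}\Big)\,e^{|\Gamma|M^2T}\,\frac{x^L}{L!},\qquad x=\frac{|\Gamma|M^2T^2}{2\pi}.
\label{bound}
\ee
This proves Theorem 1(a). The absence of higher vertices is what makes the estimate work: the number of diagrams grows like $(2L-1)!!$, while time ordering supplies $1/(2L)!$.

As a check, take constant $\vp_\pm$. Among the pairings of $4g$ points, $(4g-1)!!/(2g+1)=1,\,21,\,1485,\dots$ are admissible \cite{HZ}, and no configuration with an odd number of pairs is admissible. The first two numbers are the diagram counts of Ref.~\onlinecite{IS}. The series sums to
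\be
\D^b(T)=e^{-\Gamma\,\delta\vp^2\,T}\Big(1-\frac{T}{2\pi}\frac{d}{dx}\Big)\frac{\sinh x}{x},
\ee
which is the formula of Ref.~\onlinecite{SS} for $T\le2\pi$.

\section{The quartic vertex at finite $N$}
\label{s:lattice}

We now introduce an auxiliary model with time step $h=2\pi/N$. Let $u$ be a Haar-distributed unitary $N\times N$ matrix, which replaces $e^{-ihH_0}$. Let $\lambda^\mu$ be an orthonormal basis of Hermitian matrices, and put $B(\xi)=\sqrt{\Gamma/\pi}\sum_\mu\beta_\mu(\xi)\lambda^\mu$, where the $\beta_\mu$ are standard Brownian motions independent of each other and of $u$. Then $B(1)$ is distributed as $V$. The kick $W(\vp)$, which replaces $e^{-ih\vp V}$, is the solution at $\xi=1$ of the Stratonovich equation $dW=-ih\vp\,dB\circ W$ with $W|_{\xi=0}=1$. The same $u$ and $B$ are used at every step. With $\vp_a^\pm=\vp_\pm(ah)$, set
\be
u_a^\pm=W(\vp_a^\pm)\,u,\qquad \tilde U_\pm(n)=u_n^\pm\cdots u_1^\pm,\qquad
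\D_N(n)=\frac1N\,\overline{\Tr\tilde U_+(n)\,\tilde U_-(n)^\dagger}.
\ee

Consider the following maps on operators $O$ acting in $({\mathbb C}^N)^{\otimes n}$:
\be
{\cal A}\,O=(u_1^+\otimes\dots\otimes u_n^+)\,O\,(u_1^-\otimes\dots\otimes u_n^-)^\dagger,
\qquad
\X O=\frac1N\,{\bf 1}\otimes\Tr_nO ,
\ee
where $\Tr_n$ is the partial trace over the last factor. In the basis of matrix units, $\X$ joins the indices of successive steps and closes the two branches at both ends. Therefore $\Tr({\cal A}\X)=N^{-1}\Tr\tilde U_+(n)\tilde U_-(n)^\dagger$.

The average of ${\cal A}$ is $e^{\LL}{\cal P}$. Here ${\cal P}$ is the average of conjugation by $u^{\otimes n}$, and the Brownian generator is
\be
\LL=-\frac{\Gamma h^2}{2\pi}\sum_\mu{\cal G}_\mu^2,\qquad
{\cal G}_\mu O=\sum_a\big(\vp_a^+\lambda_a^\mu\,O-\vp_a^-\,O\,\lambda_a^\mu\big),
\label{generator}
\ee
with $\lambda_a^\mu$ acting in the $a$-th factor. By Schur--Weyl duality \cite{GW}, ${\cal P}$ projects onto the span of the permutation operators, $\langle i|P_\sigma|j\rangle=\prod_a\delta_{i_a,j_{\sigma(a)}}$.

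It is known that the Laplacian of $U(N)$ acts on permutations by transpositions \cite{Levy}. We need a version with step-dependent weights. Put $d_a=\vp^+_a-\vp^-_{\sigma(a)}$. Since $P_\sigma\lambda^\mu_{\sigma(a)}=\lambda^\mu_aP_\sigma$, and ${\cal G}_\mu$ commutes with left multiplication by $\lambda_a^\mu$, we have ${\cal G}_\mu^2P_\sigma=(\sum_ad_a\lambda_a^\mu)^2P_\sigma$. The sum $\sum_\mu\lambda^\mu_a\lambda^\mu_b$ equals $N$ for $a=b$, and it exchanges the two factors for $a\ne b$. Writing $\sigma$ for $P_\sigma$, we obtain
\be
\LL\,\sigma=-\frac{\Gamma h^2}{2\pi}\Big[N\sum_ad_a^2\;\sigma+2\sum_{a<b}d_ad_b\;\sigma\circ(ab)\Big].
\label{L}
\ee
The two terms are lattice versions of the quadratic and quartic terms proportional to $\Gamma$ in (\ref{action}).

The partial trace of $P_\sigma$ gives a factor $N$ if $\sigma(n)=n$. Otherwise it removes $n$ from its cycle. Thus
\be
\X\sigma={\cal T}\Big[\sigma+\frac1N\sum_{a<n}\sigma\circ(an)\Big].
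\label{X}
\ee
Here ${\cal T}\sigma=0$ unless $\sigma(n)=n$, in which case ${\cal T}\sigma$ is the permutation $1\mapsto1$, $a+1\mapsto\sigma(a)+1$.

Both operators preserve the span of the $P_\sigma$, so $\D_N(n)$ is the trace of $\X e^{\LL}$ on this span. Equations (\ref{L}) and (\ref{X}) also define operators on the group algebra ${\mathbb C}[S_n]$. The span is the quotient of ${\mathbb C}[S_n]$ by the components whose Young diagrams have more than $N$ rows \cite{GW}. Let $\Pi_N$ be the central projector onto the remaining components. We arrive at
\be
\D_N(n)=\Tr_{{\mathbb C}[S_n]}\big(\Pi_N\X e^{\LL}\big),
\qquad
\D_N^b(n)\equiv\Tr_{{\mathbb C}[S_n]}\big(\X e^{\LL}\big),
\label{traces}
\ee
where the second formula defines the lattice $b$-theory. A diagram with at most $N$ boxes has at most $N$ rows. Hence
\be
\D_N(n)=\D^b_N(n)\qquad\text{for } n\le N .
\label{exact}
\ee
The derivation of (\ref{traces}) and (\ref{exact}) did not use the relation between $h$ and $N$.

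\section{Continuum limit of the lattice $b$-theory}
\label{s:continuum}

We show that
\be
\D_N^b(n)\to\D^b(T)\qquad\text{as } N\to\infty,\quad nh\to T,
\label{blimit}
\ee
for every $T$, uniformly on bounded sets of complex $\Gamma$.

The diagonal part of (\ref{L}) is $-{\cal E}(\sigma)$, where ${\cal E}(\sigma)=\Gamma h\sum_ad_a^2$. Expand $e^{\LL}$ in the off-diagonal part. The $L$-th term is a sum over sequences of transpositions $\tau_1,\dots,\tau_L$, each carrying a factor $-\Gamma h^2d_ad_b/\pi$. It also contains the integral of $\exp[-\sum_{l=0}^L\xi_l\,{\cal E}(\sigma\tau_1\cdots\tau_l)]$ over the simplex $\sum_l\xi_l=1$, whose volume is $1/L!$.

Let $\rho=\tau_1\cdots\tau_L$, multiplied on the right by $(an)$ if the second term of (\ref{X}) is used. A permutation $\sigma$ contributes to the trace when ${\cal T}(\sigma\rho)=\sigma$. With the cyclic shift $\omega(a)=a+1 \bmod n$, this condition reads
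\be
\sigma\,(\omega\rho^{-1})\,\sigma^{-1}=\omega,\qquad\sigma(1)=1 .
\label{cycle}
\ee
It has exactly one solution if $\omega\rho^{-1}$ is an $n$-cycle, and none otherwise. The sum over $n!$ permutations thus contains at most one term. Consequently the $L$-th term obeys the bound (\ref{bound}) with $T=nh$, and it suffices to take the limit at fixed $L$.

Sequences with overlapping transpositions form a fraction $O(1/n)$ of the total and can be dropped. For disjoint transpositions, the orbit of $1$ under $\omega\rho^{-1}$ is the route of Section \ref{s:series}, and the solution of (\ref{cycle}) numbers the steps along that route. Each factor $d_a$ is evaluated on the segment ending at $a$, as in (\ref{w}). The values of ${\cal E}$ along the sequence differ by $O(h)$. We are left with Riemann sums, in which $h^2\sum_{a<b}\to\frac12\iint ds\,ds'$ and $N^{-1}\sum_a\to\int ds_0/2\pi$.

The result is (\ref{series}) with an additional minus sign for each transposition in $\rho$. Since $\omega$ and $\omega\rho^{-1}$ are both $n$-cycles, $\rho$ is even, and these signs cancel. This proves (\ref{blimit}). As the limit holds along every sequence $nh\to T$, it is locally uniform in $T$, and $\D^b$ is continuous.

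\section{Return to the Gaussian ensemble}
\label{s:GUE}

We compare the two models through their expansions in $\Gamma$. A term of the Dyson series for $\Phi_N$ contains the cyclic word
\be
\Tr\big[R_pV\cdots VR_1VR_0\;A_0VA_1V\cdots VA_q\big].
\label{word}
\ee
Each $R_j$ is a retarded {\it interval} $e^{-itH_0}$ and each $A_j$ an advanced interval $e^{itH_0}$, with its own length $t\ge0$. The lengths add up to $T_\pm$ on the two branches.

At order $\Gamma^k$ we have $p+q=2k$, and Wick's theorem joins the $V$'s by $k$ {\it chords}. The trace then splits into {\it faces}. To trace out a face, move to the right in (\ref{word}), and on meeting a $V$ continue from the right of its partner. By Euler's formula, the number of faces satisfies
\be
F\le k+1,\qquad F\equiv k+1 \pmod 2 .
\label{Euler}
\ee
A face consisting of one interval will be called a {\it tadpole}. Let $t_f$ be the total retarded length minus the total advanced length of the face $f$. The coefficient of $\Gamma^k$ in $\Phi_N$ is
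\be
\frac1{\pi^k}\sum_{\rm diagrams}(-i)^p\,i^q\int[dt]\;\prod\vp\;\;\overline{\prod_f\Tr e^{-it_fH_0}} ,
\label{chordG}
\ee
where $\prod\vp$ contains the values of $\vp_\pm$ at the $2k$ insertions. Termwise averaging is legitimate because $e^{C\|V\|}$ is integrable.

In the discrete model we expand $e^{\LL}$ using (\ref{generator}), allowing different numbers of steps $n_\pm$ on the two branches. Each of the $2k$ factors $-i{\cal G}_\mu$ inserts $\mp i\vp_a^\pm\lambda^\mu$ at some step, and the sums over $\mu$ produce the chords. The coefficient of $\Gamma^k$ in $\overline{\Tr\tilde U_+(n_+)\tilde U_-(n_-)^\dagger}$ is
\be
\frac{h^{2k}}{\pi^k}\sum_{\rm diagrams}(-i)^p\,i^q\sum_{\rm lengths}\vartheta\;\prod\vp\;\;\overline{\prod_f\Tr u^{m_f}} .
\label{chordC}
\ee
The lengths are now multiples of $h$, and $m_f=t_f/h$.

The factor $\vartheta\in[0,1]$ accounts for intervals of zero length. Insertions at the same step must appear in the order of the factors ${\cal G}_\mu$, and $\vartheta$ is the fraction of the $2^kk!$ labelings of the chord ends that respect this order. We put $\vartheta=0$ if $R_0$ or $A_0$ has zero length, since each step begins with $u$. For a given diagram, $\vartheta$ depends only on which lengths vanish. If all vanishing intervals are tadpoles, each of them contributes a factor $1/2$ to $\vartheta$.

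We shall twice use the Harer--Zagier formula \cite{HZ} for the sum over pairings of $2k$ points. At $\gamma=k+1$ it gives
\be
\sum_{\rm pairings}\gamma^F=(2k-1)!!\sum_j2^j\binom kj\binom{\gamma}{j+1}
\le(2k)^k\,3^k\,2^{\gamma}\le C^{k+1}\gamma^k .
\label{HZ}
\ee

\begin{lemma}
Let $\chi(T_+,T_-)$ be smooth, with compact support in $T_\pm>0$. Then
\be
\iint\chi\,\Phi_N\,dT_+dT_-
\qquad\text{and}\qquad
h^2\sum_{n_+,n_-}\chi(n_+h,n_-h)\,\overline{\Tr\tilde U_+(n_+)\tilde U_-(n_-)^\dagger}
\label{two}
\ee
converge to the same limit as $N\to\infty$. In both cases the limit may be taken term by term in the expansion in $\Gamma$.
\end{lemma}

The proof is given in Appendix \ref{A:limit}. The symmetry $u\mapsto e^{i\theta}u$ removes the terms with $n_+\ne n_-$, so the second expression in (\ref{two}) equals $2\pi h\sum_n\chi(nh,nh)\D_N(n)$.

It remains to pass from weak to uniform convergence. Clearly $|\D_N|\le1$. Write $\tilde U_\pm(n+m)=U'_\pm\tilde U_\pm(n)$ with $m\le N$, and let $\D'_N$ refer to the protocols shifted by $n$ steps. The Cauchy--Schwarz inequality gives
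\be
|\D_N(n+m)-\D_N(n)|^2\le\frac1N\,\overline{\Tr|U'_+-U'_-|^2}=2-2\,{\rm Re}\,\D'_N(m)\le Cmh .
\ee
The last step uses (\ref{exact}) and the expansion of Section \ref{s:continuum}. There the term $L=0$ is $1+O(mh)$, and the other terms are bounded by (\ref{bound}).

After linear interpolation, the functions $\D_N$ are therefore equicontinuous in $nh$ on bounded intervals. By Lemma 1 all their subsequential limits coincide. Hence they converge locally uniformly to a continuous function $\D$, and this function satisfies (\ref{micro}). This proves part (b) of Theorem 1. Part (d) follows from (\ref{traces}) and (\ref{blimit}). Part (c) then follows from (\ref{exact}) with $n=\lfloor T/h\rfloor$.

\section{Crossing the Heisenberg time}
\label{s:onset}

We now prove Theorem 2. Let $T=2\pi+\epsilon$ with $0<\epsilon<1$, so that $N<n\le2N$ for large $N$.

\subsection{The part missing from the loop series}

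Low moments of the traces $\Tr u^m$ are exactly Gaussian \cite{DS}. The deviations are described by the Geronimo--Case--Borodin--Okounkov identity \cite{BO}. For finitely many nonzero $c_m$,
\be
\overline{\exp\sum_{m\ne0}c_m\Tr u^m}=\exp\Big(\sum_{m>0}mc_mc_{-m}\Big)\det(1-K),
\qquad
K_{ij}=\sum_{l\ge1}\psi_{i+l}\,(\psi^{-1})_{-j-l}\quad(i,j\ge N),
\label{BO}
\ee
where $\psi(z)=\exp(-\sum_m\sgn(m)\,c_mz^m)$ and the subscripts denote Laurent coefficients.

Give $c_m$ the degree $\max(m,0)$. Every monomial in $K_{ij}$ has degree greater than $N$, while the moments in (\ref{chordC}) have degree at most $n\le2N$. We may therefore replace $\det(1-K)$ by $1-\Tr K$, where $\Tr K=\sum_{l>N}(l-N)\psi_l(\psi^{-1})_{-l}$. Differentiating in the $c_m$, we find
\be
\overline{\prod_f\Tr u^{m_f}}={\cal W}(\text{all faces})
-\sum_{I,J}(m_I-N)_+\prod_{f\in I}(-\sgn m_f)\prod_{f\in J}\sgn m_f\;\;{\cal W}(\text{other faces}).
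\label{moments}
\ee
Here $I$ and $J$ are disjoint sets of faces, $m_I=\sum_{f\in I}m_f$, and $\sgn0=0$. The Gaussian moment ${\cal W}$ is a sum over partitions of its faces into {\it clusters} of one or two faces. A one-face cluster has weight $N\delta_{m_f,0}$, and a two-face cluster has weight $|m_f|\,\delta_{m_f+m_{f'},0}$. The condition $m_J=-m_I$ is automatic, because $\sum_fm_f=0$.

The first term of (\ref{moments}), inserted in (\ref{chordC}), gives exactly the coefficient of $\Gamma^k$ in $N\D_N^b(n)$. To see this, fix $n$, $h$ and the numbers $\vp_a^\pm$, and let $N$ vary. Both expressions are polynomials in $N$. They agree for all $N\ge n$ by (\ref{exact}), since the second term of (\ref{moments}) then vanishes. Hence they agree identically. The difference $\D_N-\D_N^b$ thus comes entirely from the second term.

\subsection{Power counting}

Fix a diagram with $k$ chords and an assignment of its faces to $I$, $J$ and $\ell$ clusters. Call the retarded intervals in $I$ and the advanced intervals in $J$ {\it long}, and all other intervals {\it short}. A nonzero contribution requires $t_I=-t_J>2\pi$, where $t_I=hm_I$. Each branch then contains a long interval, and every short interval has length less than $\epsilon$.

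The $2k+2$ lengths obey one constraint for each cluster and one for each branch. Use them to eliminate one interval in each cluster, and then one long interval on each branch. All coefficients in these constraints are $\pm1$. There remain $2k-\ell$ free lengths, of which
\be
\nu=(\text{number of short intervals})-\ell
\ee
are short.

The coefficient of $\Gamma^k$ in $\D_N-\D_N^b$ is now a finite sum of bounded Riemann sums. Its limit is
\be
Y_k(T)=-\frac1{\pi^k}\sum(-i)^p\,i^q\int d^{2k-\ell}t\;\frac{(t_I-2\pi)_+}{2\pi}\,
\prod\vp\,\prod_{f\in I}(-\sgn t_f)\prod_{f\in J}\sgn t_f\prod_{\rm clusters}w_{\rm cl},
\label{Yk}
\ee
where the sum is over diagrams and assignments, and all lengths are nonnegative. A tadpole that forms a cluster by itself has zero length, and we call it {\it contracted}. Its weight is $w_{\rm cl}=\frac12hN=\pi$. Other one-face clusters have $w_{\rm cl}=2\pi$, and two-face clusters have $w_{\rm cl}=|t_f|$. Any other length vanishes only on a set of measure zero, so $\vartheta$ has no further effect.

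\begin{lemma}
Every nonzero term of (\ref{Yk}) has $\nu\ge2$. The terms with $\nu=2$ are the following. One outer chord joins the earliest insertion on one of the branches to the latest insertion on one of the branches, which gives four choices. Every other chord has both ends on the same branch, and any set of their tadpoles may be contracted. The two intervals separating the outer chord from the times $0$ and $T$ are short, and all other uncontracted intervals are long.
\end{lemma}

The proof is given in Appendix \ref{A:runs}. The lemma first yields a bound uniform in the order. Put $\gamma=k+1$ and $r=2k-\ell-2$. Since at least two free lengths are less than $\epsilon$, the integration domain in (\ref{Yk}) has volume at most
\be
\epsilon^2\,\frac{(2T)^r}{r!}\le\epsilon^2e^{2T\gamma}\gamma^{-r}.
\ee
The integrand is at most $C^{k+1}\epsilon$. Any $2j$ faces can be paired in at most $\gamma^j$ ways, so the sum of $\gamma^\ell$ over all assignments is at most $(2+2\gamma)^F$. Using (\ref{HZ}), we get
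\be
|Y_k(T)|\le\epsilon^3\,\frac{C^{k+1}}{(k+1)^k}.
\label{Ybound}
\ee

By Lemma 1 and (\ref{blimit}), the identity $\D-\D^b=\sum_k\Gamma^kY_k$ holds after integration against test functions, and hence for almost every $T$. Its left side is continuous, so it suffices to find the asymptotics of its right side. By (\ref{Ybound}) this can be done term by term. Terms with $\nu\ge3$ are $O(\epsilon^4)$ and drop out.

\subsection{Summing the leading terms}

In a term with $\nu=2$, let $\xi$ and $\xi'$ be the two short free lengths. For each of the four choices of the outer chord, $t_I=T-\xi-\xi'$. Integration over these two lengths gives
\be
-\int_0^\infty\!\!\int_0^\infty\frac{(\epsilon-\xi-\xi')_+}{2\pi}\,d\xi\,d\xi'=-\frac{\epsilon^3}{12\pi}.
\label{f1}
\ee
A chord carries the factor $-\Gamma/\pi$ if its ends lie on one branch, and $+\Gamma/\pi$ otherwise. As $\epsilon\to0$, the four choices of the outer chord therefore add up to
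\be
-\frac\Gamma\pi\,\delta\vp(0)\,\delta\vp(2\pi).
\label{f2}
\ee

Outside a fraction $O(\epsilon)$ of the integration domain, $t_f>0$ for $f\in I$ and $t_f<0$ for $f\in J$. Every uncontracted face then contributes $-1$. If $j$ tadpoles are contracted, the product of these signs is $(-1)^{F-j}=(-1)^{k-1-j}$, by (\ref{Euler}). This amounts to one minus sign for each uncontracted chord other than the outer one, whatever the topology of the diagram.

These chords can thus be placed independently. On the branch $\pm$, an uncontracted chord has total weight $(\Gamma/2\pi)(\int_0^{2\pi}\vp_\pm\,ds)^2$, and a contracted tadpole has total weight $-\Gamma\int_0^{2\pi}\vp_\pm^2\,ds$. Summing over their numbers exponentiates these weights and gives $e^{-S_*}$. Multiplying by (\ref{f1}) and (\ref{f2}), we obtain (\ref{onset}). Theorem 2 is proved.

The static case again provides a check. With $\tau=T/2\pi$ and $\kappa=2\pi\Gamma\,\delta\vp^2$, the result of Ref.~\onlinecite{SS} is
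\be
\D=\frac1\tau\int_0^{\min(\tau,1)}(1+\tau-2y)\,e^{-\kappa\tau(1+\tau-2y)}\,dy .
\ee
The loop series corresponds to the upper limit $\tau$. To leading order the difference is $\kappa(\tau-1)^3/3$, in agreement with (\ref{onset}) at $S_*=0$.

\section{Discussion}
\label{s:discussion}

For times up to $t_H$, the diagrams of Ref.~\onlinecite{IS} give the exact large-$N$ diffuson, and no small parameter is needed. In particular, the absorption rate derived from the diffuson has no nonperturbative part until one Heisenberg time after the driving is switched on.

The truncation in (\ref{traces}) has a simple meaning. Let $J_a=\sum_{b<a}(ba)$ be the Jucys--Murphy elements. By (\ref{X}), the factor $1-\bar bb/4$ in $Q^{(+)}$ corresponds on the lattice to $1+J_n/N$. The eigenvalues of the $J_a$ are the contents of the boxes of a Young diagram \cite{OV}, so $\Pi_N$ keeps exactly the states on which all $1+J_a/N$ are positive. This is the counterpart of the restriction on the boson number in Dyson's spin-wave theory \cite{Dyson}, and of the restriction on $b\bar b$ in Refs.~\onlinecite{IS08,MH}. Each time step adds one box, which is why the restriction is inactive for the first $N$ steps.

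The first discarded state appears at $n=N+1$ and is the antisymmetrizer $\sum_\sigma\sgn(\sigma)\,\sigma$. By (\ref{L}), it is an eigenvector of $\LL$ with eigenvalue
\be
-\frac{\Gamma h^2}{2\pi}\sum_\pm\Big[(N+1)\sum_a(\vp_a^\pm)^2-\Big(\sum_a\vp_a^\pm\Big)^2\Big]\;\longrightarrow\;-S_* .
\ee
This is an independent check of the exponent in Theorem 2. The exponent is proportional to the variance in time of the two protocols, so it cannot be seen in a static problem.

Our results concern fixed finite times. They do not address the limit $t\to\infty$ that defines the energy-diffusion coefficient, or the convergence of the self-energy diagrams integrated over all times. Beyond $t_H$, we have evaluated only the onset of the correction in closed form. Terms of order $K^m$ in (\ref{BO}) can contribute only for $T>mt_H$, and it would be interesting to know which singularities a time-dependent protocol produces at these later thresholds.

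\appendix

\section{Proof of Lemma 1}
\label{A:limit}

\subsection{Spectral estimates}

Write $u=e^{-ihH}$, with the spectrum of $H$ in $[-N/2,N/2)$, and put $H=H_0$ in the Gaussian case. We use three standard facts \cite{AGZ}. In both cases the eigenvalues form a determinantal process whose kernel is an orthogonal projection. Its density $\rho_N(E)$ is even, is bounded uniformly in $N$ and $E$, and tends to $1$ at fixed $E$. Both processes converge locally to the sine process of unit density.

Denote by $\|\cdot\|_r$ the $L^r$ norm with respect to the ensemble. For $r\ge1$,
\be
\big\|\Tr g(H)-\overline{\Tr g(H)}\big\|_r\le C\Big[\sqrt r\,\Big(\int|g|^2dE\Big)^{1/2}+r\sup|g|\Big].
\label{Bernstein}
\ee
It is enough to prove this for real $g$. The average of $e^{\Tr g(H)}$ is the determinant of the compression of $e^g$ to the range of the projection. Applying $x\le e^{x-1}$ to its eigenvalues bounds it by $\exp\int(e^g-1)\rho_N\,dE$. The centered trace $Z$ therefore satisfies $\overline{e^{\pm\theta Z}}\le\exp(C\theta^2\int g^2)$ whenever $0\le\theta\sup|g|\le1$. Now take $1/\theta=\sup|g|+(\int g^2/r)^{1/2}$ and use $|Z|^r\le(r/\theta)^r(e^{\theta Z}+e^{-\theta Z})$.

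We also need the GUE average $m(\zeta)=\overline{\Tr(\zeta-H_0)^{-1}}$ to be bounded uniformly for $|{\rm Im}\,\zeta|\ge1$. Gaussian integration by parts gives
\be
\zeta m=N+\frac N{\pi^2}\,\overline{[\Tr(\zeta-H_0)^{-1}]^2}.
\ee
Together with (\ref{Bernstein}), this yields $|m|\,|m-\pi^2\zeta/N|\le C$. So $m$ lies within $\sqrt C$ of either $0$ or $\pi^2\zeta/N$. If these two discs meet, then $|m|\le3\sqrt C$. If they do not, move $\zeta$ vertically away from the real axis. The discs stay disjoint and $m\to0$, so by continuity $m$ lies in the first disc.

\subsection{A bound uniform in $N$}

Fix $k$ and put $\gamma=k+1$. On the relevant time range, $\vp_\pm$ coincide with compactly supported Lipschitz functions, whose Fourier transforms are integrable. The Fourier transform of $\chi\,e^{\gamma(T_++T_-)}$ has $L^1$ norm at most $C\gamma^2e^{C\gamma}$, as follows from the $H^2$ norm of this function.

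The insertion times and $T_\pm$ are partial sums of the interval lengths $t_j$. Hence $\chi\prod\vp$ is a superposition of exponentials $\prod_je^{-z_jt_j}$ with ${\rm Re}\,z_j=\gamma$, of total mass at most $C^{k+1}$. The superposition is the same for both models.

For each exponential the $2k+2$ lengths decouple. In the Gaussian and discrete models, respectively, the $j$-th interval becomes
\be
G_j=\frac1{z_j\pm iH},\qquad G_j=\frac{h}{e^{h(z_j\pm iH)}-1}.
\label{G}
\ee
In the discrete model the second expression covers the positive lengths, and a zero length gives $G_j=h{\bf 1}$ instead. There are at most $2^{2k+2}$ choices of zero-length intervals.

As functions of the eigenvalue $E$, both expressions (\ref{G}) satisfy $\sup|G_j|\le1/\gamma$ and $\int|G_j|^2dE\le\pi/\gamma$. The mean of $\Tr G_j$ is bounded in the Gaussian case and is zero in the discrete case. Equation (\ref{Bernstein}) with $r=\gamma$ then gives
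\be
\sup|G_j|\le C/\gamma,\qquad\|\Tr G_j\|_\gamma\le C,\qquad\|\Tr G_j^\dagger G_j\|_\gamma\le C/\gamma .
\label{three}
\ee
These bounds also hold for $G_j=h{\bf 1}$, provided $k\le C_0N$ with $C_0$ fixed.

The orders $k>C_0N$ of the discrete model are negligible. Indeed, $|\Tr u^m|\le N$ and $F\le k+1$, so the term $\LL^k/k!$ contributes at most $CN(CN)^k/k!$. For large $C_0$, the sum of these bounds over $k>C_0N$ tends to zero.

Consider a face with $|f|$ intervals. If $|f|\ge2$, estimate two of its factors by the Cauchy--Schwarz inequality and the others by their suprema. For all $|f|\ge1$, Eq.~(\ref{three}) gives
\be
\Big\|\Tr\prod_{j\in f}G_j\Big\|_\gamma\le C^{|f|}\gamma^{1-|f|}.
\ee
There are at most $\gamma$ faces, so H\"older's inequality bounds the average of their product by $C^{k+1}\gamma^{F-2k-2}$. By (\ref{HZ}), the term of order $\Gamma^k$ in either expression (\ref{two}) is at most $C^{k+1}/(k+1)^k$. By dominated convergence, it remains to compare the two models for a fixed diagram and fixed $z_j$.

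\subsection{The limit of a fixed diagram}

In the discrete model, a face with $|f|\ge2$ that contains a factor $h{\bf 1}$ is $O(N^{-1/2})$ in every $L^r$. This follows from the Cauchy--Schwarz inequality and $\Tr(h{\bf 1})^2=4\pi^2/N$. So only tadpoles may have zero length in the limit, and each tadpole contributes
\be
\Tr G_j+\tfrac12hN=\Tr G_j+\pi .
\ee
Its mean is $\pi$. In the Gaussian model, the mean of a tadpole is $\int\rho_N(E)\,z_j\,(z_j^2+E^2)^{-1}dE$, which also tends to $\pi$.

The discrete function (\ref{G}) converges locally uniformly to the Gaussian one, and both are $O(1/(1+|E|))$ on the spectrum, uniformly in $N$. The means of faces with $|f|\ge2$ therefore have equal limits in the two models.

For the centered traces, introduce a smooth cutoff at $|E|=E_0$. By (\ref{Bernstein}), the outer part is $O(E_0^{-1/2})$ in every $L^r$, uniformly in $N$. In both models, the inner parts converge jointly in law to the same centered linear statistics of the sine process. Their moments of every order are bounded by (\ref{Bernstein}), so their joint moments converge too. Letting $E_0\to\infty$ completes the proof.

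\section{Proof of Lemma 2}
\label{A:runs}

Call a face {\it mixed} if it contains intervals of both branches. Going around a mixed face, one meets alternating maximal {\it runs} of retarded and advanced intervals. Each run is entirely long or entirely short. A face changes branch only at the junctions $R_0A_0$ and $A_qR_p$ of (\ref{word}), or along a chord joining the two branches. If there are $n_\times$ such chords, there are $n_\times+1$ runs of each kind.

A face in $I$ or $J$ with $j$ runs of each kind has $j$ short runs. A cluster with $j\ge1$ runs of each kind has $2j$ short runs and loses one variable to its constraint, and $2j-1\ge j$. A cluster without runs contributes to $\nu$ its number of intervals minus one. Therefore
\be
\nu\ge n_\times+1+\sum_{\text{short runs}}(\text{number of intervals in the run}-1).
\label{nu}
\ee
The inequality is strict unless every unmixed face is either a contracted tadpole or made of long intervals. If $n_\times\ge2$, then $\nu\ge3$. Two cases remain. Recall that in a nonzero term each branch contains a long interval.

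{\it Case $n_\times=0$.} The two runs lie in the same face, so at least one is short. Suppose the advanced run is short. It leads from $A_0$ to $A_q$, and $q>0$ because some other advanced interval is long. The run thus has at least two intervals, and $\nu\ge2$. Equality requires the run to consist of $A_0$ and $A_q$ only. This means that a chord joins the earliest and the latest advanced insertions. It also requires the retarded run to be long, since otherwise the same argument gives $\nu\ge3$. Exchanging the branches gives the second choice of the outer chord.

{\it Case $n_\times=1$.} Now $\nu\ge2$, and equality requires every short run to be a single interval. Let the connecting chord end between $A_{l-1}$ and $A_l$. The advanced runs start at $A_0$ and $A_l$, and they end at $A_{l-1}$ and $A_q$ in some order. A one-interval advanced run is therefore either $A_0$, with $l=1$, or $A_q$, with $l=q$. If both advanced runs were short, we would have $q=1$ and no long advanced interval. So one advanced run is long, and likewise one retarded run is long.

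These two long runs lie in different faces, one in $J$ and one in $I$. Each of the two faces also contains a one-interval short run. The intervals $R_0$ and $A_0$ share a face, as do $R_p$ and $A_q$. The short runs must therefore be $A_0$ and $R_p$, or $R_0$ and $A_q$. In either case, the connecting chord joins the earliest insertion on one branch to the latest insertion on the other. These are the remaining two choices.

Conversely, choose the outer chord in one of the four ways, add arbitrary chords within the branches, and contract any set of their tadpoles. The two intervals between the outer chord and the times $0$ and $T$ then form runs as described above. Requiring all other uncontracted intervals to be long assigns each uncontracted face to $I$ or $J$ in exactly one way. The resulting term has $\nu=2$. This proves Lemma 2.

\begin{thebibliography}{99}
\bibitem{wilkinson} M. Wilkinson, J. Phys. A {\bf 21}, 4021 (1988).
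\bibitem{skvor} M. A. Skvortsov, Phys. Rev. B {\bf 68}, 041306(R) (2003); cond-mat/0211200.
\bibitem{BSK} D. M. Basko, M. A. Skvortsov, and V. E. Kravtsov, Phys. Rev. Lett. {\bf 90}, 096801 (2003).
\bibitem{SBK} M. A. Skvortsov, D. M. Basko, and V. E. Kravtsov, JETP Lett. {\bf 80}, 54 (2004); cond-mat/0404632.
\bibitem{IS} D. A. Ivanov and M. A. Skvortsov, Nucl. Phys. B {\bf 737}, 304 (2006); cond-mat/0511030.
\bibitem{SS} H.-J. St\"ockmann and R. Sch\"afer, New J. Phys. {\bf 6}, 199 (2004); math-ph/0409058, Eq.~(65).
\bibitem{Muller} S. M\"uller, S. Heusler, P. Braun, F. Haake, and A. Altland, Phys. Rev. Lett. {\bf 93}, 014103 (2004).
\bibitem{Gutkin} B. Gutkin, D. Waltner, M. Guti\'errez, J. Kuipers, and K. Richter, Phys. Rev. E {\bf 81}, 036222 (2010); arXiv:0911.0823.
\bibitem{Saad} P. Saad, D. Stanford, Z. Yang, and S. Yao, arXiv:2210.11565.
\bibitem{AA} A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. {\bf 75}, 902 (1995).
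\bibitem{AK} A. Altland and A. Kamenev, Phys. Rev. Lett. {\bf 85}, 5615 (2000); cond-mat/0006363.
\bibitem{IS08} D. A. Ivanov and M. A. Skvortsov, J. Phys. A {\bf 41}, 215003 (2008); arXiv:0801.2180.
\bibitem{MH} J. M\"uller-Hill, arXiv:1012.4721.
\bibitem{HZ} J. Harer and D. Zagier, Invent. Math. {\bf 85}, 457 (1986).
\bibitem{GW} R. Goodman and N. R. Wallach, {\it Symmetry, Representations, and Invariants} (Springer, 2009).
\bibitem{Levy} T. L\'evy, Adv. Math. {\bf 218}, 537 (2008).
\bibitem{DS} P. Diaconis and M. Shahshahani, J. Appl. Probab. {\bf 31A}, 49 (1994).
\bibitem{BO} J. S. Geronimo and K. M. Case, J. Math. Phys. {\bf 20}, 299 (1979); A. Borodin and A. Okounkov, Integr. Equ. Oper. Theory {\bf 37}, 386 (2000); E. L. Basor and H. Widom, {\it ibid.} {\bf 37}, 397 (2000).
\bibitem{OV} A. Okounkov and A. Vershik, Selecta Math. {\bf 2}, 581 (1996).
\bibitem{Dyson} F. J. Dyson, Phys. Rev. {\bf 102}, 1217 (1956).
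\bibitem{AGZ} M. L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, 2004); G. W. Anderson, A. Guionnet, and O. Zeitouni, {\it An Introduction to Random Matrices} (Cambridge University Press, 2010).
\end{thebibliography}

\end{document}
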